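# The Oracle Complexity of Monotone Equations under Preconditioned Lipschitz Continuity

Claude

*Autonomous unpublished manuscript*

## Abstract

Preconditioned Lipschitz continuity asks that $F/(L_0+L_1\|F\|)$ be $1$-Lipschitz. It was recently proposed as a weaker substitute for $(L_0,L_1)$-Lipschitz continuity. We determine what this generality costs for unconstrained monotone equations, in unrestricted dimension and with known parameters. Let $R$ bound the distance to a solution, let $D=L_1R\ge3$ and $\varepsilon\le L_0/(2L_1)$, and suppose that $\|F(x^0)\|\le e^\Lambda L_0/L_1$ with $\Lambda\ge\log D$. Up to logarithms of $L_0R/\varepsilon$, reaching $\|F\|\le\varepsilon$ takes
$$\min\{D^2,\,D\sqrt\Lambda\}+L_0R/\varepsilon$$
exact evaluations. The worst-case exponent of $D$ therefore rises from $6/5$, its value for $(L_0,L_1)$-Lipschitz operators, to $2$. This exponent is already forced by gradients of convex functions. For an unbiased stochastic oracle with $p$-th central moment at most $\sigma^p$, $p\in(1,2]$, and no bound on the initial residual, the complexity is $D^2+L_0R/\varepsilon+(\sigma/\varepsilon)^{p/(p-1)}$ up to logarithms. All lower bounds hold for randomized algorithms.

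## 1 Introduction

Monotone equations $F(x)=0$ describe the minimizers of convex functions, the saddle points of convex-concave functions and the equilibria of monotone games. Their classical theory assumes a global Lipschitz constant, which even polynomial games lack. The $(L_0,L_1)$-Lipschitz condition $\|\nabla F\|\le L_0+L_1\|F\|$ is a common replacement (Zhang et al., 2020; Vankov et al., 2024; Choudhury and Loizou, 2025).

Quan et al. (2026) and Oikonomidis et al. (2026) work with a strictly larger class, in which only the preconditioned operator $T=F/(L_0+L_1\|F\|)$ is Lipschitz. Where $F$ is large, this condition controls its direction but says very little about its magnitude. Oikonomidis et al. (2026) show that a stochastic past extragradient method still converges under the Minty condition and bounded variance. Without constraints, their bound gives $\|F\|\le\varepsilon$ with probability $1-\eta$ after $O(\varepsilon^{-4}\eta^{-2})$ samples. They leave heavy-tailed noise open.

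The basic extragradient analysis gives the same guarantee on both classes, so one might expect the enlargement to be free. We show that it is not, and we find the optimal rates up to logarithms. Our results concern unconstrained monotone problems with $D=L_1R\ge3$ and $\varepsilon\le L_0/(2L_1)$.

- Theorem 4.1 treats exact evaluations. The price of leaving the Lipschitz class is $\min\{D^2,D\sqrt\Lambda\}$, where $\Lambda\ge\log D$ bounds the logarithm of the normalized initial residual. The hard operators violate the $(L_0,L_1)$ inequality by only a logarithm of $\|F\|$.
- Theorem 4.2 shows that $\Omega(D^2/\log^2D)$ calls are needed even for convex gradients. The plain preconditioned extragradient method, which uses only the Minty condition, is thus nearly optimal for reaching $\|F\|\le L_0/L_1$.
- Theorem 4.3 gives the stochastic complexity when the initial residual is unrestricted. Under bounded variance the dependence on the accuracy is $\varepsilon^{-2}$. Heavy tails are covered, and the dependence on $1/\eta$ is polylogarithmic.

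The table shows the worst-case term in $D$ for an exact oracle, omitting logarithms.

| | $(L_0,L_1)$-Lipschitz | preconditioned Lipschitz |
|---|---|---|
| convex gradient | $D$ (Rudomanov et al., 2026a) | $D^2$ (Theorem 4.2) |
| monotone | $D^{6/5}$ (Rudomanov et al., 2026b) | $D^2$ (Theorem 4.1) |

### 1.1 Notation

Norms are Euclidean or spectral. We write $\mathbb B(y,\rho)$ for a closed ball, $P_C$ for the projection onto $C$, and $s_+=\max\{s,0\}$. The resolvent of $F$ is $J_\lambda=(I+\lambda F)^{-1}$. A dot denotes a directional derivative.

## 2 Related work

**Nonlinear preconditioning.** Dual space preconditioning goes back to Maddison et al. (2021). The condition studied here was used for gradients by Oikonomidis et al. (2025) and for operators by Quan et al. (2026). Our account of these two papers follows Oikonomidis et al. (2026), who also prove that the class contains every $(L_0,L_1)$-Lipschitz operator. Their convergence theory allows constraints and nonmonotone Minty operators, which our main upper bounds do not.

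**Complexity under generalized smoothness.** The closest work is Rudomanov et al. (2026b), which gives the complexity $L_0R/\varepsilon+D^{6/5}$ of monotone $(L_0,L_1)$-Lipschitz equations up to logarithms. Their Proposition 3.3 already contains an upper bound of the form $D\sqrt\Lambda$ for that class. Their analysis uses a Grönwall bound on $\|F\|$, which fails in ours. Like them, we describe hard operators through inverse maps. The coupling of the blocks through an implicit level, and the estimate that controls the direction field, are the new ingredients here. Greenberg and Loizou (2026) treat constrained $(L_0,L_1)$-Lipschitz problems and ask for stochastic monotone guarantees.

**Algorithmic tools.** Anchored iterations on inexact resolvents appear in Diakonikolas (2020). Bisection on a resolvent parameter is used by Monteiro and Svaiter (2012) and Carmon et al. (2020b). Recursive regularization is due to Allen-Zhu (2018) and, for Lipschitz minimax problems, Chen and Luo (2024). Normalizing by independent samples follows Vankov et al. (2025), Gaash et al. (2025) and Oikonomidis et al. (2026). Heavy tails are absorbed by a bounded domain as in Fatkhullin et al. (2025).

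**Lower bound tools.** We hide a chain in a random orthonormal frame (Woodworth and Srebro, 2016; Carmon et al., 2020a). Our blocks are thresholded versions of the shift operators used in fixed-point lower bounds (Park and Ryu, 2022). Our convex instance is related to the softmax chain of Garg et al. (2021), but it gives every coordinate its own temperature.

## 3 Problem statement and algorithms

### 3.1 Problem statement

We are given $x^0\in\mathbb R^n$ and $L_0,L_1,R>0$, and we seek $\hat x$ with $\|F(\hat x)\|\le\varepsilon$.

**Assumption 3.1.** The operator $F:\mathbb R^n\to\mathbb R^n$ is continuous and monotone, it has a zero $x^\star\in\mathbb B(x^0,R)$, and $T=F/(L_0+L_1\|F\|)$ is $1$-Lipschitz.

**Assumption 3.2.** Each stochastic oracle call returns $G(x,\xi)$ for a fresh sample $\xi$. For some $p\in(1,2]$ and all $x$,
$$\mathbb E\,G(x,\xi)=F(x),\qquad \mathbb E\|G(x,\xi)-F(x)\|^p\le\sigma^p .$$

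The *complexity* of a class is the least number of calls with which some randomized algorithm succeeds with probability at least $2/3$ on every instance, in every dimension. Algorithms know the parameters of the class and may query arbitrary points.

Replacing $F$ by $(L_1/L_0)F(x^0+\cdot/L_1)$ reduces the problem to
$$x^0=0,\qquad L_0=L_1=1,\qquad R=D. \tag{1}$$
The ratios $L_0R/\varepsilon$ and $\sigma/\varepsilon$ do not change. The algorithms and proofs use these units, in which $\varepsilon\le1/2$. Since $\|F\|=\|T\|/(1-\|T\|)$, it suffices to reach $\|T\|\le\varepsilon/2$.

### 3.2 Algorithms

The operator $T$ need not be monotone, so anchoring cannot be applied to it directly. However, for $0\le r\le1/2$ the equation $x=y-rT(x)$ is solved by a contraction, and its solution is a resolvent of $F$. This makes short resolvent steps cheap (Lemma A.1). Anchoring combines short steps into long ones (Lemma A.2), which Algorithm 1 uses in a proximal point method.

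**Algorithm 1** (exact oracle, $\|F(0)\|\le e^\Lambda$, $1\le\Lambda\le D^2$)

1. Set $y=0$, $U=e^\Lambda$, $b=D/\sqrt\Lambda$ and $\delta=\varepsilon/(800\Lambda)$.
2. While $U>1$: compute $y^+$ within $\delta$ of $J_{b/U}(y)$, halve $U$ if $\|y^+-y\|\le b/3$, and set $y=y^+$.
3. Return a point within $\delta$ of $J_{4D/\varepsilon}(y)$.

The stochastic method solves a sequence of regularized equations on shrinking balls. The *center* of a finite list of vectors is the member around which the smallest ball contains more than half of the list. Let $\widehat F(x)$ denote the center of $n_2$ fresh oracle answers at $x$.

Put $c=10^{-4}$, $K=\lceil\log_2(4D/\varepsilon)\rceil$ and $\alpha=\varepsilon/(12K)$. A stage of radius $\rho$ uses
$$r=\frac{c\alpha\rho}{\varepsilon}\min\Big\{\frac1D,\sqrt{\frac\varepsilon D}\Big\},\qquad \Theta=48(\sigma+r+\varepsilon),\qquad S_0=\frac{\rho}{c\alpha},$$
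$$\gamma_0=\rho\min\Big\{\frac{c\alpha}{\Theta^2},\Big(\frac{c\alpha}{\sigma^p}\Big)^{\frac1{p-1}}\Big\},\qquad I=\Big\lceil\frac{2S_0}{\gamma_0}+\frac{8000\rho^2}{r^2}\Big\rceil .$$
With $\bar I$ the largest value of $I$ over the stages, let $n_1=\lceil8\log(2K/\eta)\rceil$ and $n_2=\lceil8\log(4Kn_1\bar I/\eta)\rceil$.

**Algorithm 2** (stochastic oracle)

Set $y^0=0$. For $k=0,\dots,K-1$, let $\rho=\rho_k=2^{-k}D$ and $w_k(x)=\sum_{i\le k}\frac{\alpha}{\rho_i}(x-y^i)$. Perform $n_1$ independent runs. Each run starts at $x=y^k$ and repeats the following steps until its stepsizes sum to at least $S_0$ or it has made $I$ iterations.

1. Draw $g=\widehat F(x)$. Set $z=x$ if $\|g\|\le\Theta$, and $z=x-rg/\|g\|$ otherwise.
2. Draw $g'=\widehat F(z)$. Set $\gamma=\gamma_0$ if $\|g'\|\le2\Theta$, and $\gamma=\min\{\gamma_0,r/(8\|g'\|)\}$ otherwise.
3. Draw $\xi$ and set $x\leftarrow P_{\mathbb B(y^k,\rho)}\big(x-\gamma(G(z,\xi)+w_k(z))\big)$.

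A run outputs the $\gamma$-weighted average of its points $z$, and $y^{k+1}$ is the center of the $n_1$ outputs. Return $y^K$.

## 4 Complexity analysis

This section uses the original units. Throughout, $D=L_1R\ge3$ and $0<\varepsilon\le L_0/(2L_1)$. The upper bounds are proved in Appendix A and the lower bounds in Appendix B.

**Theorem 4.1.** Let $\Lambda\in[\log D,\infty]$. Let $\mathsf N$ be the complexity, with exact evaluations, of the operators satisfying Assumption 3.1 and $\|F(x^0)\|\le e^\Lambda L_0/L_1$. There are absolute constants $C_1,C_2>0$ such that
$$C_1\Big(\frac{\min\{D^2,D\sqrt\Lambda\}}{\log^3D}+\frac{L_0R}\varepsilon\Big)\le1+\mathsf N\le C_2\Big(\min\{D^2,D\sqrt\Lambda\}+\frac{L_0R}\varepsilon\Big)\log^3\frac{L_0R}\varepsilon .$$
The upper bound is attained by a deterministic algorithm.

**Theorem 4.2.** Consider convex functions $f\in C^2$ whose gradients satisfy Assumption 3.1, with an oracle returning $(f,\nabla f)$. For large $D$, the complexity of reaching $\|\nabla f\|\le L_0/L_1$ is $\Omega(D^2/\log^2D)$ and $O(D^2)$. The lower bound also holds for reaching $f-\min f\le L_0/L_1^2$.

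**Theorem 4.3.** Let Assumptions 3.1 and 3.2 hold, let $\eta\in(0,1/3]$, and put
$$\mathsf M=D^2+\frac{L_0R}{\varepsilon}+\Big(\frac\sigma\varepsilon\Big)^{p/(p-1)} .$$
Algorithm 2 returns $\hat x$ with $\mathbb P\{\|F(\hat x)\|>\varepsilon\}\le\eta$ using at most $\mathsf M\cdot\operatorname{polylog}(\mathsf M/\eta)$ calls. Conversely, the complexity $\mathsf N$ of this class satisfies $1+\mathsf N=\Omega(\mathsf M/\log^2D)$. The constants and the degree of the polylogarithm depend only on $p$.

**Remark 4.4.** An $(L_0,L_1)$-Lipschitz operator always satisfies the initial bound with $\Lambda=D$. For this value Theorem 4.1 gives $D^{3/2}$ rather than $D^{6/5}$, so the separation does not come from larger initial residuals alone. Moreover, the operators that give the first term of the lower bound are smooth and satisfy
$$\|\nabla F\|\le C\,(L_0+L_1\|F\|)\log(e+L_1\|F\|/L_0) \tag{2}$$
for an absolute constant $C$.

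**Remark 4.5.** Both constructions behind the $D$-terms define a scalar *level* by an implicit equation. The level sets the magnitude of $F$. While one part of the instance is unsolved, the level is so high that all later parts are switched off. The magnitude changes by many orders from the first part to the last, but the direction remains Lipschitz with an absolute constant.

## 5 Conclusion

For monotone equations, preconditioned Lipschitz continuity preserves the Lipschitz dependence on accuracy and noise, up to logarithms. Its cost is an additive term that is quadratic in $L_1R$, and convexity does not remove this term. With exact evaluations, a bound on the initial residual helps through the square root of its logarithm.

We have not determined the logarithmic factors, nor the stochastic complexity under a finite bound $\Lambda$. Constrained problems require further parameters, because their complexity is infinite already in the $(L_0,L_1)$ class (Rudomanov et al., 2026b, Theorem 5.1).

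## A Analysis of the algorithms

### A.1 Useful results

We use the following standard facts about a continuous monotone operator (Bauschke and Combettes, 2017). The maps $J_\lambda$ and $I-J_\lambda$ are firmly nonexpansive. In particular,
$$\|J_\lambda y-x^\star\|^2+\|y-J_\lambda y\|^2\le\|y-x^\star\|^2. \tag{3}$$
Moreover $\|F(J_\lambda y)\|\le\|F(y)\|$, and $\|y-J_\lambda y\|=\lambda\|F(J_\lambda y)\|$ is nondecreasing in $\lambda$.

**Lemma A.1.** Let $0<\lambda\le1/4$, $0<\delta\le1/20$ and $\|y-J_\lambda y\|\le1/5$. A point within $3\delta$ of $J_\lambda y$ can be computed with $O(\log^2(1/\delta))$ evaluations.

*Proof.* For $r\in[0,1/2]$, let $x(r)$ be the result of $\lceil\log_2(1/\delta)\rceil$ iterations of $x\mapsto y-rT(x)$ started at $y$. This map is a $\frac12$-contraction and $\|T\|\le1$. Hence $x(\cdot)$ is $2$-Lipschitz, and $y(r):=x(r)+rT(x(r))$ lies within $\delta$ of $y$. We have exactly
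$$x(r)=J_{\lambda(r)}\,y(r),\qquad \lambda(r):=\frac{r}{1+\|F(x(r))\|}.$$
The function $\lambda(\cdot)$ is continuous and $\lambda(0)=0$.

Suppose that $\lambda(\frac12)<\lambda$. Then $\|F(x(\frac12))\|>1$, so
$$\|(I-J_\lambda)y(\tfrac12)\|\ge\tfrac12\|T(x(\tfrac12))\|>\tfrac14\ge\tfrac15+\delta.$$
This contradicts the nonexpansiveness of $I-J_\lambda$. Bisection therefore finds an interval of length at most $\delta$ containing some $r^\ast$ with $\lambda(r^\ast)=\lambda$. Either endpoint $r$ satisfies $\|x(r)-J_\lambda y\|\le2\delta+\|y(r^\ast)-y\|\le3\delta$. ∎

**Lemma A.2.** Let $U,b\ge1$ and $0<\delta\le1/40$. Suppose that $y$ is within $1/40$ of a point $\bar y$ with $\|F(\bar y)\|\le U$. A point within $\delta$ of $J_{b/U}\,y$ can be computed with $O(b\log^3(b/\delta))$ evaluations.

*Proof.* Put $\lambda=1/(8U)$, $\beta=1/(8b)$ and $r_0=\|y-J_\lambda y\|\le\frac18+\frac1{40}$. Consider the contraction
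$$w^{i+1}=\beta y+(1-\beta)J_\lambda w^i,\qquad w^0=y.$$
At its fixed point $\bar w$, the point $\bar x=J_\lambda\bar w$ solves $\bar x+(\lambda/\beta)F(\bar x)=y$. Thus $\bar x=J_{b/U}\,y$.

We have $\|w^{i+1}-w^i\|\le(1-\beta)^{i+1}r_0$, and hence $\beta\|w^i-y\|\le(1-\beta)(1-(1-\beta)^i)r_0$. The identity
$$(1-\beta)(w^i-J_\lambda w^i)=(w^i-w^{i+1})-\beta(w^i-y)$$
then gives $\|w^i-J_\lambda w^i\|\le r_0$ for all $i$.

Evaluate each resolvent to accuracy $\beta\delta/4$. By induction, the computed iterates stay within $\delta/4$ of the exact ones. Their residuals are at most $r_0+\delta/4\le1/5$, so Lemma A.1 applies at every step. After $\lceil\beta^{-1}\log(2/(\beta\delta))\rceil$ steps, the exact iterate is within $\delta/2$ of $\bar w$. One more resolvent evaluation gives the required point. ∎

### A.2 Upper bounds in Theorems 4.1 and 4.2

*Case $\Lambda\le D^2$.* Let $y^k,U_k$ be the variables of Algorithm 1. Define $\bar y^0=0$ and $\bar y^{k+1}=J_{b/U_k}\bar y^k$. We claim that, while the loop runs and $k\le20\Lambda$,
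$$\|y^k-\bar y^k\|\le k\delta\le\varepsilon/40,\qquad\|F(\bar y^k)\|\le U_k .$$
These bounds make Lemma A.2 applicable. The first propagates because resolvents are nonexpansive. The second propagates if $U$ is unchanged, because $\|F\|$ does not increase under a resolvent. If $U$ is halved, then $\|\bar y^{k+1}-\bar y^k\|\le b/3+1/20\le b/2$, which gives $\|F(\bar y^{k+1})\|\le U_k/2$.

A step that does not halve $U$ has $\|\bar y^{k+1}-\bar y^k\|\ge b/4$. By (3), there are at most $16D^2/b^2=16\Lambda$ such steps. There are at most $3\Lambda$ halvings, so the loop stops at some $k\le19\Lambda$.

The last line of the algorithm is covered by Lemma A.2 with $U=1$ and $b=4D/\varepsilon$. By (3), the point $\bar x=J_{4D/\varepsilon}\bar y^k$ has $\|F(\bar x)\|\le\varepsilon/4$. The output is within $\varepsilon/40$ of $\bar x$, so it satisfies $\|T\|\le\varepsilon/2$. The total cost is $O((\Lambda b+D/\varepsilon)\log^3(D/\varepsilon))$, and $\Lambda b=D\sqrt\Lambda$.

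*Case $\Lambda>D^2$.* Run the extragradient iteration $z=x-\frac12T(x)$, $x^+=x-\frac12T(z)$. Since $\langle T(z),z-x^\star\rangle\ge0$,
$$\|x^+-x^\star\|^2-\|x-x^\star\|^2\le\tfrac14\big(\|T(z)-T(x)\|^2-\|T(x)\|^2\big)\le-\tfrac3{16}\|T(x)\|^2 .$$
Within $O(D^2)$ steps we reach $y\in\mathbb B(x^\star,D)$ with $\|T(y)\|\le1/2$, that is, $\|F(y)\|\le1$. This proves the upper bound in Theorem 4.2. Approximating $J_{4D/\varepsilon}\,y$ to within $\varepsilon/40$ completes the upper bound in Theorem 4.1. ∎

### A.3 Upper bound in Theorem 4.3

We first recall a selection rule of Nemirovski and Yudin (1983). Suppose that each of $n$ independent vectors is within $s$ of a target with probability at least $3/4$. By Hoeffding's inequality, more than half of them are, except with probability $e^{-n/8}$. In that case the ball defining the center has radius at most $2s$ and contains one of these vectors. The center is then within $3s$ of the target.

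By Markov's inequality and this rule, $\|\widehat F(x)-F(x)\|\le12\sigma\le\Theta/4$ except with probability $e^{-n_2/8}$. For the analysis, replace every estimate that violates this bound by the exact value. There are at most $2Kn_1\bar I$ estimates, so this changes the execution with probability at most $\eta/2$.

**Lemma A.3.** Suppose that $\|w_k\|\le\varepsilon$ on $\mathbb B(y^k,2\rho)$ and that $H=F+w_k$ has a zero $\bar x\in\mathbb B(y^k,\rho)$. Then each modified run outputs a point within $\rho/6$ of $\bar x$ with probability at least $3/4$.

*Proof.* The parameters satisfy $r\le\min\{1/8,\rho\}$ and $\varepsilon r\le c\alpha\rho$.

*The predictor.* We claim that
$$z\ne x\ \Longrightarrow\ \langle F(z),x-z\rangle\ge\tfrac r2\|F(z)\|. \tag{4}$$
Write $\nu(v)=v/\|v\|$ and recall that $\|\nu(v)-\nu(v')\|\le2\|v-v'\|/\|v\|$. If $z\neq x$, then $\|g\|>\Theta$, so $\|\nu(g)-\nu(F(x))\|\le1/2$. Also $\|F(x)\|\ge8r$, which gives $\|T(x)\|\ge4r$. As $\|T(z)-T(x)\|\le r$, we obtain $F(z)\neq0$ and $\|\nu(F(x))-\nu(F(z))\|\le1/2$. Hence $\langle\nu(g),\nu(F(z))\rangle\ge1/2$, which is (4).

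*The corrector.* Let $\zeta=G(z,\xi)-F(z)$. The projection inequality gives
$$\|x^+-\bar x\|^2\le\|x-\bar x\|^2-2\gamma\langle H(z)+\zeta,x-\bar x\rangle+2\gamma\langle H(z)+\zeta,x-x^+\rangle-\|x-x^+\|^2 .$$
Since $\|x-x^+\|\le2\rho$, the last two terms sum to at most
$$2\gamma^2\|H(z)\|^2+\min\{2\gamma^2\|\zeta\|^2,4\rho\gamma\|\zeta\|\}\le2\gamma^2\|H(z)\|^2+4\rho^{2-p}\gamma^p\|\zeta\|^p .$$
Both $z$ and $\gamma$ are fixed before $\xi$ is drawn. By the choice of $\gamma_0$, the last term has conditional mean at most $4c\alpha\rho\gamma$. Strong monotonicity of $H$ gives
$$\langle H(z),x-\bar x\rangle\ge\tfrac\alpha\rho\|z-\bar x\|^2+\langle F(z),x-z\rangle-c\alpha\rho .$$

It remains to bound $\Delta=2\gamma^2\|H(z)\|^2-2\gamma\langle F(z),x-z\rangle$.

- If $\|g'\|\le2\Theta$, then $\|H(z)\|\le3\Theta$, and (4) gives $\Delta\le18c\alpha\rho\gamma$.
- If $\|g'\|>2\Theta$, then $\|F(z)\|>7\Theta/4$, which forces $z\ne x$. Moreover $2\|H(z)\|^2\le3\|F(z)\|^2$ and $\|F(z)\|/\|g'\|\in[\frac78,\frac98]$. Now (4) gives $\Delta\le-\gamma r\|F(z)\|/2$. This is at most $-r^2/20$ when $\gamma<\gamma_0$.

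Altogether,
$$\mathbb E_\xi\|x^+-\bar x\|^2\le\|x-\bar x\|^2-\tfrac{2\alpha}{\rho}\gamma\|z-\bar x\|^2+24c\alpha\rho\gamma-\tfrac{r^2}{20}\mathbf 1\{\gamma<\gamma_0\}.$$

*Summation.* The run ends at a bounded stopping time, and its stepsizes sum to at most $S_0+\gamma_0\le2S_0$. Therefore
$$\tfrac{2\alpha}\rho\,\mathbb E\sum\gamma\|z-\bar x\|^2+\tfrac{r^2}{20}\,\mathbb E\,\#\{\gamma<\gamma_0\}\le49\rho^2 .$$
If the stepsizes never sum to $S_0$, at least $8000\rho^2/r^2$ of them are smaller than $\gamma_0$. By Markov's inequality this has probability at most $1/8$. Likewise, $S_0^{-1}\sum\gamma\|z-\bar x\|^2>\rho^2/36$ has probability at most $882c\le1/8$. Outside these two events, Jensen's inequality gives the claim. ∎

Let $\bar x^k$ be the zero of $F+w_k$, and put $\bar x^{-1}=x^\star$ and $w_{-1}=0$. Suppose that $\|y^i-\bar x^{i-1}\|\le\rho_i$ for all $i\le k$, which holds for $k=0$.

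The point $\bar x^i$ is a resolvent of $F+w_{i-1}$ at $y^i$, so (3) gives $\|\bar x^i-y^i\|\le\rho_i$. Hence $\|y^{i+1}-y^i\|\le\frac32\rho_i$ for $i<k$. On $\mathbb B(y^k,2\rho_k)$ we get
$$\|x-y^i\|\le2\rho_k+3(\rho_i-\rho_k)\le3\rho_i,\qquad\|w_k(x)\|\le3K\alpha=\varepsilon/4 .$$
Lemma A.3 and the selection rule give $\|y^{k+1}-\bar x^k\|\le\rho_{k+1}$, except with conditional probability $\eta/(2K)$.

With probability at least $1-\eta$, no estimate is modified and all stages succeed. Then
$$\|T(y^K)\|\le\|F(\bar x^{K-1})\|+\rho_K=\|w_{K-1}(\bar x^{K-1})\|+\rho_K\le\varepsilon/2 .$$

To count the calls, put $q=p/(p-1)\ge2$. We have $S_0/\gamma_0=\max\{(\Theta/c\alpha)^2,(\sigma/c\alpha)^q\}$, $r^2\le\varepsilon D$ and $\rho^2/r^2=O(K^2(D^2+D/\varepsilon))$. Thus $\bar I=O(K^q\mathsf M)$. The algorithm makes at most $Kn_1\bar I(2n_2+1)$ calls. ∎

## B Lower bounds

### B.1 Useful results

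Consider $m$ mutually orthogonal copies of $\mathbb R^d$, each carrying an independent, uniformly random orthonormal family of $\ell$ vectors. List these $N=m\ell$ vectors copy by copy as $u_1,\dots,u_N$. For given $\varrho,\tau>0$, call $x$ *$k$-blind* if $\|x\|>\varrho$ or if $|\langle u_i,x\rangle|\le\tau$ for all $i>k$.

**Lemma B.1.** Let $\varrho,\tau$ and the integer $\nu\geq1$ be independent of $d$. Suppose that, for each $k<N$, the oracle agrees at all $k$-blind points with a map that depends only on those $u_i$ with $i\le k+\nu$. If $K\nu<N$ and $d$ is large, the output of any algorithm making $K$ calls is $(N-1)$-blind with probability at least $1/2$.

*Proof.* Answer the query $x^k$, for $0\le k<K$, with the map of index $k\nu$, and let $x^K$ be the output. In this run, $x^k$ depends only on the algorithm's seed and on $u_1,\dots,u_{k\nu}$. Given these, each later $u_i$ is uniform on the unit sphere of a subspace of dimension at least $d-\ell$. Hence
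$$\mathbb P\{\|x^k\|\le\varrho,\ |\langle u_i,x^k\rangle|>\tau\}\le\frac{\varrho^2}{\tau^2(d-\ell)} .$$
For large $d$, a union bound shows that every $x^k$ is $k\nu$-blind with probability at least $1/2$. On this event the run coincides with the true one. ∎

**Lemma B.2.** Let $\|x^\circ\|\le R_0$, $B=4R_0$, $\langle\pi,x-x^\circ\rangle\ge0$ and $g=\pi+x/B$. Then
$$\|\pi\|\le\|g\|+\tfrac14,\qquad\|x\|/B\le\|g\|+\tfrac12 .$$
If also $t\ge1$ and $Bt\le R_0\|\pi\|+\|x\|^2/(2B)$, then $\|g\|>1/2$.

*Proof.* The first two bounds follow from $\|g-x^\circ/B\|^2\ge\|\pi\|^2+\|x-x^\circ\|^2/B^2$. If $\|g\|\le1/2$, they give $t\le\frac3{16}+\frac12<1$. ∎

Finally, if $F=g/Z$ with $g$ and $Z>0$ continuously differentiable, then $T=g/(Z+\|g\|)$ and
$$\|\dot T\|\le\frac{2\|\dot g\|+|\dot Z|}{Z+\|g\|}. \tag{5}$$

### B.2 Lower bound in Theorem 4.2

**Construction.** Take $m=1$ and $N=\ell$ large, and write $x_i=\langle u_i,x\rangle$. Set
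$$a=8\log N,\qquad R_0=a\sqrt N,\qquad B=4R_0,\qquad c_i=8^{N-i}B,$$
$$\bar t=2\log(2Bc_1),\qquad\varrho=B\sqrt{2\bar t},\qquad\beta=\frac1{N(1+\sqrt{2\bar t})}.$$
Let $\varphi(r)=\beta(e^r-1-r-r^2/2)$ for $r\ge0$, and $\varphi(r)=0$ otherwise. This function is convex and $C^2$, with $\varphi\le\varphi'$ and $\varphi''\le2\varphi'+\beta$. Define $f(x)$ as the solution $s$ of
$$\sum_{i=1}^N\varphi(r_i)+\frac{\|x\|^2}{2B}-B\log s=0,\qquad r_i=a-x_i-\frac s{c_i}. \tag{6}$$

The left side is jointly convex, has negative derivative in $s$, is nonnegative at $s=1$, and tends to $-\infty$ as $s\to\infty$. Thus $f\ge1$ is well defined and $C^2$, and its epigraph is convex.

Write $t=\log s$, so that $\|x\|\le B\sqrt{2t}$. Equality holds at $x^\circ=a\sum_iu_i$. Hence $f$ has a minimizer in $\mathbb B(0,R_0)$, and $\min f\le e^{1/32}$. Implicit differentiation gives
$$\nabla f=\frac gZ,\qquad g=\pi+\frac xB,\qquad\pi=-\sum_i\varphi'(r_i)u_i,\qquad Z=\frac Bs+\sum_i\frac{\varphi'(r_i)}{c_i}.$$
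We have $\langle\pi,x-x^\circ\rangle\ge0$ and $\sum_i\varphi(r_i)\le\sqrt N\|\pi\|$, so Lemma B.2 applies. Since $Z\ge B/e$ when $t<1$, it follows that $Z+\|g\|\ge1/2$ everywhere.

**Active terms.** If $r_i>0$, then $s/c_i<a+\|x\|\le B(1+\sqrt{2t})\le2Be^{t/2}$. This implies $t\le\bar t$, $\|x\|\le\varrho$ and $\beta/c_i\le B/(Ns)$. Consequently
$$\sum_i\varphi''(r_i)/c_i\le2Z .$$
Also $\varphi(r_i)\le B\bar t$, and $B\bar t/\beta=O(N^3\log N)$. For large $N$ this gives $r_i\le a/2$ for all $x$ and $i$.

**Regularity.** Let $\|\dot x\|=1$. Then $Z|\dot s|\le\|g\|$, so
$$\|\dot\pi\|\le\max_i\varphi''(r_i)+|\dot s|\sum_i\frac{\varphi''(r_i)}{c_i}\le2\|\pi\|+1+2\|g\|\le4\|g\|+\tfrac32 .$$
Hence $\|\dot g\|\le4\|g\|+2$. The vector $(1/c_i)_i$ has norm at most $2/B$, so $|\dot Z|\le\|g\|+\|\dot\pi\|$. By (5),
$$\|\dot T\|\le\frac{13\|g\|+11/2}{Z+\|g\|}\le24 .$$

**Chain property.** If $|x_j|\le1$, then $r_j\le a/2$ gives $s\ge ac_j/4$. Any $i>j$ with $|x_i|\le1$ then has $r_i\le a+1-2a<0$. Take $\tau=1$. At a $k$-blind point, all terms of (6) with $i>k+1$ vanish together with their derivatives. The equation without those terms also has a unique root, so it yields the same $f$ and $\nabla f$. Lemma B.1 applies with $\nu=1$.

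At an $(N-1)$-blind point we have $s\ge aB/4$. Thus $f-\min f>1$ and $\|g\|>1/2$. Moreover $Z\le4/a+2\|\pi\|/B<\|g\|$ for large $N$, so $\|\nabla f\|>1$.

The gradient of $24f(\cdot/24)$ satisfies Assumption 3.1 in the units (1) as soon as $192\sqrt N\log N\le D$. We may therefore take $N=\Omega(D^2/\log^2D)$. Averaging over the frame gives a fixed instance on which an algorithm with fewer than $N$ calls fails with probability at least $1/2$. ∎

### B.3 Lower bound in Theorem 4.1

Theorem 2.8 of Rudomanov et al. (2026b), with $L_1=0$, gives $1+\mathsf N=\Omega(L_0R/\varepsilon)$ for randomized algorithms on monotone $L_0$-Lipschitz operators whenever $L_0R/\varepsilon\ge1$. In the units (1), these operators belong to our class, because $v\mapsto v/(1+\|v\|)$ is nonexpansive and $\|F(0)\|\le D\le e^\Lambda$. It remains to prove the other term.

**Setup.** Let $N=m\ell$ be large, and set
$$L=8\log N,\quad a=3L\sqrt\ell,\quad\tau=\frac1{3\ell},\quad R_0=a\sqrt N,\quad B=4R_0,\quad\Gamma=N^3,$$
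$$c_j=\Gamma^{2(m-j+1)},\qquad\bar t=1+\log(\Gamma c_1),\qquad\varrho=B\sqrt{2\bar t}.$$
Both $B$ and $\bar t$ are $O(N\log N)$. Hence, for large $N$,
$$4(\varrho+R_0)\le\Gamma,\qquad1+B\bar t\le\Gamma/3. \tag{7}$$

**One block.** Fix a smooth $\theta$ with $0\le\theta'\le1$, $\theta(s)=0$ for $s\le2\tau$, and $\theta(s)\ge s-3\tau$. On a copy of $\mathbb R^d$ with frame $u_1,\dots,u_\ell$, write $z_i=\langle u_i,z\rangle$ and define
$$M(z)=z-au_1-\sum_{i=2}^\ell\theta(z_{i-1})u_i .$$
Solving coordinate by coordinate shows that $M$ has a smooth inverse $A$. The matrix $I-\nabla M$ has norm at most $1$, and its $\ell$-th power vanishes. Hence $\|\nabla A\|\le\ell$, and $A$ is $\frac12$-strongly monotone. The zero $z^\circ=A(0)$ has norm at most $a\sqrt\ell$. Summing the coordinates of $M(z)$ gives
$$\sqrt\ell\,\|M(z)\|\ge a-1-z_\ell. \tag{8}$$

Let $\omega(v)=\operatorname{arsinh}(\|v\|)\,v/\|v\|$ and $h(v)=\sqrt{1+\|v\|^2}$. The map $\omega$ is smooth, with symmetric Jacobian satisfying
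$$h(v)^{-1}I\preceq\nabla\omega(v)\preceq I,\qquad\nabla\omega(v)v=v/h(v).$$
For $x\in\mathbb R^d$ and a level $t\in\mathbb R$, define the *response* $v=v_j(x,t)$ of block $j$ by
$$x=A(w)+\omega(\ell w)+\omega(v),\qquad w=\kappa v,\qquad\kappa=e^t/c_j. \tag{9}$$
The right side is strongly monotone in $w$. The solution therefore exists, is unique, and is smooth in $(x,t)$. Moreover $\langle w,x-z^\circ\rangle\ge\|w\|^2/2$, so
$$\langle v,x-z^\circ\rangle\ge0,\qquad\|w\|\le2\|x-z^\circ\|. \tag{10}$$

The next lemma is the main estimate. It says that the level cannot move $v$ quickly without also changing $h=h(v)$ at a comparable speed. The term $\omega(\ell w)$ in (9) is included for this purpose.

**Lemma B.3.** At each $(x,t)$ there are a matrix $W$, a vector $y$ and a number $Q\ge0$ such that, for all $(\dot x,\dot t)$,
$$\dot v=W\dot x-y\dot t,\qquad\dot h=\langle v/h,W\dot x\rangle-Q\dot t,\qquad\langle\dot v+v\dot t,\dot x\rangle\ge\dot t\,\dot h .$$
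They satisfy $\|W\|\le h$ and $\|y\|\le2+6Q$.

*Proof.* Let $\Omega=\nabla\omega(v)$ and $E=\kappa(\nabla A(w)+\ell\,(\nabla\omega)(\ell w))$. Differentiating (9) gives
$$\dot x=E(\dot v+v\dot t)+\Omega\dot v .$$
Take the inner product with $\dot v+v\dot t$ and drop the two nonnegative quadratic terms. As $\langle v,\Omega\dot v\rangle=\dot h$, this gives the stated inequality.

Put $W=(E+\Omega)^{-1}$, $y=WEv$ and $Q=\langle v,y\rangle/h$. The formulas for $\dot v$ and $\dot h$ follow. Since the symmetric part of $E+\Omega$ is at least $I/h$, we have $\|W\|\le h$. The vector $\zeta=v-y=W\Omega v$ satisfies $\|\zeta\|\le\|v\|$ and $E\zeta=\Omega y$. Hence
$$Q=\langle v,\Omega y\rangle=\langle y,\Omega y\rangle+\langle\zeta,E\zeta\rangle\ge0,\qquad\|y\|\le2\|v\| .$$
If $\|v\|\le1$ we are done. Otherwise $h\le\sqrt2\|v\|$, and there are two cases.

If $\ell\|w\|\ge1$, the symmetric parts of $E$ and $\Omega$ are both at least $I/(\sqrt2\|v\|)$. Thus
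$$Q\ge\frac{\|y\|^2+\|\zeta\|^2}{\sqrt2\|v\|}\ge\frac{\|v\|}{2\sqrt2}\ge\frac{\|y\|}6 .$$

If $\ell\|w\|<1$, the symmetric part of $E$ is at least $\kappa\ell I/\sqrt2$, while $\|E\|\le2\kappa\ell$. So $\langle\zeta,E\zeta\rangle\ge\|\zeta\|\|E\zeta\|/(2\sqrt2)$. Since $\|E\zeta\|=\|\Omega y\|\ge\|y\|/h$,
$$Q\ge\frac{\|y\|(\|y\|+\|\zeta\|)}{2\sqrt2\,h}\ge\frac{\|y\|\|v\|}{2\sqrt2\,h}\ge\frac{\|y\|}4 .$$
∎

**The operator.** Fix a smooth nonincreasing $\chi$ that equals $1$ on $(-\infty,0]$, vanishes on $[1,\infty)$, and has $|\chi'|\le2$. The *gate* of block $j$ is $\chi_j(t)=\chi(t-\log(\Gamma c_j))$.

For $x=(x_1,\dots,x_m)\in(\mathbb R^d)^m$, write $v_j=v_j(x_j,t)$ and $h_j=h(v_j)$. Define the level $t=t(x)$ by
$$\sum_j\chi_j(t)(h_j-1)+\frac{\|x\|^2}{2B}-Bt=0. \tag{11}$$
The left side is nonnegative at $t=0$. Its derivative in $t$ is $-Y$, where
$$Y=B+\sum_j\chi_jQ_j-\sum_j\chi_j'(h_j-1)\ge B+\sum_j\chi_jQ_j .$$
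So $t(x)\ge0$ is unique and smooth, and $\|x\|\le B\sqrt{2t}$. Set
$$F(x)=e^tg,\qquad g=\pi+x/B,\qquad\pi=(\chi_jv_j)_{j\le m}.$$

By (10) and $\sum_j\chi_j(h_j-1)\le\sqrt m\|\pi\|$, Lemma B.2 applies with $x^\circ=(z_j^\circ)_j$. In particular, $e^{-t}+\|g\|\ge1/e$.

If $\chi_j>0$, then $t\le\bar t$ and $\|x\|\le\varrho$. If $\chi_j<1$, then $\kappa_j\ge\Gamma$. If $\chi_j=1$, then (11) gives $h_j\le1+B\bar t$. Combining these observations with (7) and (10) yields
$$\|(\chi_j'v_j)_j\|\le1,\qquad\text{and}\qquad\chi_j>0\ \Longrightarrow\ \|w_j\|\le\Gamma/2,\ \ \|v_j\|\le\Gamma/3. \tag{12}$$

**Proposition B.4.** The operator $F$ is monotone, $T$ is $75$-Lipschitz, $F$ has a zero in $\mathbb B(0,R_0)$, and $\log\|F(0)\|\le14m\log N$. Moreover, (2) holds.

*Proof.* *Monotonicity.* Differentiating (11) gives
$$\sum_j\chi_j\dot h_j+\frac{\langle x,\dot x\rangle}B=\Big(B-\sum_j\chi_j'(h_j-1)\Big)\dot t .$$
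We also have
$$e^{-t}\dot F=\big(\chi_j(\dot v_j+v_j\dot t)+\chi_j'v_j\dot t\big)_j+(\dot x+x\dot t)/B .$$
Lemma B.3 and (12) therefore give
$$e^{-t}\langle\dot F,\dot x\rangle\ge B\dot t^2-|\dot t|\,\|\dot x\|+\|\dot x\|^2/B\ge0 .$$

*Regularity.* Let $\|\dot x\|=1$. Inserting the formula for $\dot h_j$ into the derivative of (11) gives
$$Y|\dot t|\le\|\pi\|+\|x\|/B\le2\|g\|+1 .$$
Next,
$$\dot g=(\chi_jW_j\dot x_j)_j+\dot x/B+(\chi_j'v_j-\chi_jy_j)_j\,\dot t .$$
The first term has norm at most $\max_j\chi_jh_j\le1+\|\pi\|$. By Lemma B.3, the coefficient of $\dot t$ has norm at most $1+2\sqrt m+6\sum_j\chi_jQ_j\le6Y$. Hence $\|\dot g\|\le13\|g\|+8$. Applying (5) with $Z=e^{-t}$,
$$\|\dot T\|\le\frac{28\|g\|+17}{e^{-t}+\|g\|}\le28+17e<75 .$$

*The zero and the initial residual.* We have $\langle g,x-x^\circ\rangle\ge\langle x,x-x^\circ\rangle/B$, which is positive when $\|x\|>R_0$. Brouwer's theorem on a large ball around $x^\circ$ gives a zero, which must lie in $\mathbb B(0,R_0)$. Equation (11) gives $t(0)\le\bar t$. So $\|F(0)\|\le e^{\bar t}\sqrt m\,\Gamma\le N^{14m}$.

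*Inequality (2).* Equation (11) gives $\|\pi\|\le\sqrt m+Bt$, and hence $|\dot t|\le1+2t$. Therefore $\|\dot F\|\le(14+2t)\|F\|+8e^t$. Lemma B.2 gives $e^t\le e+2\|F\|$, and (2) follows. ∎

**Proposition B.5.** The operator $F$ satisfies the hypothesis of Lemma B.1 with $\nu=1+\lceil\log_2(3N^4)\rceil$. At every $(N-1)$-blind point, $\|F\|>1$.

*Proof.* Let $j$ be the block containing $u_{k+1}$. Define a truncated operator by the same equations, but delete the responses of all later blocks, and delete from $M$ in block $j$ the terms along vectors of global index greater than $k+\nu$. Equations (9) and (11) still have unique solutions, by the same arguments. It therefore suffices to show that every deleted term vanishes at a $k$-blind point.

If $\|x\|>\varrho$, then $t>\bar t$ and all gates vanish. Suppose instead that all coordinates after the $k$-th are at most $\tau$ in absolute value. Within block $j$ we use local indices, and $u_{k+1}$ has local index $i_0$.

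*The current block.* If $\chi_j=0$, this block contributes nothing. Assume $\chi_j>0$, and let $w=w_j$ and $z=A(w)$. By (9) and (12),
$$\|x_j-z\|=\operatorname{arsinh}(\ell\|w\|)+\operatorname{arsinh}\|v_j\|\le L .$$
Thus $z_\ell\le\tau+L$, and (8) gives $\|w\|\ge L$. It follows that $x_j=z+\gamma M(z)$ for some $\gamma\in(0,1]$. For $i>i_0$ this implies $z_i\le\tau+\theta(z_{i-1})/2$, and so
$$\theta(z_i)\le\big(\theta(z_{i-1})/2-\tau\big)_+ .$$
We have $\theta(z_{i_0})\le\varrho+L\le\Gamma$ and $2^{\nu-1}\ge\Gamma/\tau$. Hence $\theta(z_i)=0$ for $i\ge i_0+\nu-1$. These are exactly the coefficients of the deleted terms of $M$.

*Later blocks.* If $\chi_j=0$, then $e^t\ge\Gamma c_j$. If $\chi_j>0$, then $e^t=c_j\|w\|/\|v_j\|\ge3c_j/\Gamma$. In both cases
$$e^t\ge3c_j/\Gamma. \tag{13}$$
For $j<m$, the right side equals $3\Gamma c_{j+1}$, so all later gates vanish.

Finally, at an $(N-1)$-blind point either $t>\bar t$ or (13) holds with $j=m$. In both cases $e^t\ge3\Gamma$. Lemma B.2 gives $\|g\|>1/2$, so $\|F\|>1$. ∎

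**Choice of parameters.** If $D$ is bounded by an absolute constant, or if $\Lambda<28\log D$, the first term of the lower bound is $O(D/\varepsilon)$ and is already covered. Otherwise set
$$m=\Big\lfloor\min\Big\{\frac{\Lambda}{28\log D},\Big(\frac{D}{3600\log D}\Big)^2\Big\}\Big\rfloor,\qquad\ell=\Big\lfloor\frac{D}{3600\sqrt m\log D}\Big\rfloor .$$
Then $m,\ell\ge1$ and $N\le D^2$. Also $N=\Omega(D\sqrt m/\log D)$, so $N$ is large.

We have $75R_0=1800\,\ell\sqrt m\log N\le D$ and $14m\log N\le\Lambda$. By Proposition B.4, the operator $F(\cdot/75)$ belongs to the class. Proposition B.5 and Lemma B.1 give
$$\mathsf N\ge\frac N\nu=\Omega\Big(\frac{D\sqrt m}{\log^2D}\Big)=\Omega\Big(\frac{\min\{D^2,D\sqrt\Lambda\}}{\log^3D}\Big).$$
∎

### B.4 Lower bound in Theorem 4.3

An exact oracle satisfies Assumption 3.2. Theorems 4.2 and 4.1 therefore supply the terms $D^2/\log^2D$ and $D/\varepsilon$.

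For the noise term we use the classical two-point argument (Nemirovski and Yudin, 1983). We may assume $\sigma\ge4\varepsilon$. Put $\vartheta=(4\varepsilon/\sigma)^{p/(p-1)}$, let $\xi$ be Bernoulli with mean $\vartheta$, and define on $\mathbb R$
$$F_\pm(x)=x\mp2\varepsilon,\qquad G_\pm(x,\xi)=x\mp2\varepsilon\xi/\vartheta .$$
Both instances satisfy Assumption 3.1. Their oracles are unbiased, with $p$-th central moment at most $(4\varepsilon)^p\vartheta^{1-p}=\sigma^p$.

If at most $1/(4\vartheta)$ calls are made, all samples vanish with probability at least $3/4$. On this event the two executions coincide. The sets $\{|F_+|\le\varepsilon\}$ and $\{|F_-|\le\varepsilon\}$ are disjoint, so the algorithm fails on one of the instances with probability at least $3/8>1/3$. The largest of the three lower bounds is at least a third of their sum, which proves the claim. ∎
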